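\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\est}{\hat{\theta}_N}
\newcommand{\estiid}{\hat{\theta}_N^{\mathrm{iid}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{Stratified Estimation via Squared Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stratification is a standard way to reduce Monte Carlo error. Rowland et al.\ (2019) defined it through conditions on pairs of samples. They proved that it never increases mean squared error, and can strictly reduce it whenever two strata have different means. We derive both statements from one use of the identity $2ab=a^2+b^2-(a-b)^2$. The proof needs no matrix theory and gives the exact reduction in error. We also give a short proof of the application to projected and sliced Wasserstein distances.
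\end{abstract}

\section{INTRODUCTION}

Sliced Wasserstein distances are averages over projection directions, and are usually computed by Monte Carlo. Drawing the directions in orthogonal blocks is among the recommended methods in high dimension \citep{Sisouk,Petrovic}, and its variance has recently been analysed using spherical harmonics \citep{Petrovic,Clement}. \citet{Rowland} explained its benefits by viewing it as approximate stratification. Their main theorem (Theorem~4.3) says that if each pair of samples falls in any two distinct strata at least as often as an independent pair would, and sampling within strata is independent, then the \emph{mean squared error} (MSE) is at most that of i.i.d.\ sampling. It also says that a strict improvement is available whenever two strata have different means.

However, the textbook argument for stratified sampling (see e.g.\ \citealp{Owen}) fixes the number of samples in each stratum, and so does not give this theorem. The only proof of the theorem that we know of is the original one. It uses the semi-definiteness of diagonally dominant Hermitian matrices for the first claim, and a separate perturbation argument for the second.

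In this paper, we obtain both claims from one observation. For two variables with given marginals, covariance decreases as mean squared difference increases, and the means of the two sampled strata can differ only when those strata are distinct. Writing a variance through squared differences is a classical device in survey sampling \citep{Sen,YatesGrundy}; our contribution is to show that it is all this theorem needs. The paper proceeds as follows:
\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:gap}, we express the gap between the two MSEs as a sum of non-negative terms, from which the theorem can be read off. The complete proof is the two paragraphs of Appendix~\ref{app:main}.
\item In Section~\ref{sec:ort}, we recover the application to orthogonal directions \citep[Proposition~4.5]{Rowland}, without evaluating any integral.
\end{itemize}

\section{STRATIFIED ESTIMATORS}\label{sec:def}

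We first fix notation. Let $X$ be a random variable in a measurable space $\mathcal{X}$, let $f\colon\mathcal{X}\to\mathbb{R}$ be integrable, and set $\theta=\E[f(X)]$. Let $A_1,\dots,A_K$ be a measurable partition of $\mathcal{X}$ into \emph{strata}. Strata of probability zero play no role and are discarded. Write
\[
p_k=\Prob(X\in A_k)>0,\qquad \nu_k=\mathrm{Law}(X\mid X\in A_k),\qquad s_k=\E[f(X)\mid X\in A_k].
\]
Given samples $X_1,\dots,X_N$, each distributed as $X$, put
\[
\est=\frac1N\sum_{i=1}^N f(X_i),\qquad p^{ij}_{kl}=\Prob(X_i\in A_k,\,X_j\in A_l).
\]
We write $\estiid$ for the estimator built from $N$ independent samples.

\begin{definition}[Stratified estimator; Rowland et al., 2019, Definition 4.2]\label{def:strat}
The estimator $\est$ is \emph{stratified} if, for all $i\neq j$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item given $X_i\in A_k$ and $X_j\in A_l$, the samples $X_i$ and $X_j$ are independent draws from $\nu_k$ and $\nu_l$;
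\item $p^{ij}_{kl}\geq p_kp_l$ for all $k\neq l$, and $p^{ij}_{kk}\leq p_k^2$ for all $k$;
\item $(X_i,X_j)$ has the same law as $(X_j,X_i)$;
\end{enumerate}
and if $p^{ij}_{kk}<p_k^2$ for some $i\neq j$ and some $k$.
\end{definition}

\citet{Rowland} phrase Condition~(i) as conditional independence given the partition, and their proof takes it to give
\begin{equation}\label{eq:factor}
\E[f(X_i)f(X_j)\mid X_i\in A_k,\,X_j\in A_l]=s_ks_l
\qquad\text{whenever } i\neq j \text{ and } p^{ij}_{kl}>0 .
\end{equation}
Our inequality uses (i) only through Equation~\eqref{eq:factor}, and the estimator we construct satisfies (i) in full, so the proof covers both readings. Conditional independence with no requirement on the conditional laws would make the theorem false (see Appendix~\ref{app:reading}).

\section{THE MSE GAP AS A SUM OF SQUARES}\label{sec:gap}

With the definition in place, we can state the theorem of \citet{Rowland}, together with the exact size of the improvement.

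\subsection{The comparison theorem}

Condition~(ii) says that a stratified pair lands in two distinct strata $A_k$, $A_l$ with excess probability $p^{ij}_{kl}-p_kp_l\geq0$. This excess lowers the MSE in proportion to $(s_k-s_l)^2$.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
\textup{(a)} Every stratified estimator satisfies $\MSE(\est)\leq\MSE(\estiid)$. More precisely, $\MSE(\estiid)=\MSE(\est)+\Delta$, where
\[
\Delta=\frac{1}{2N^2}\sum_{i\neq j}\sum_{k\neq l}\bigl(p^{ij}_{kl}-p_kp_l\bigr)(s_k-s_l)^2\;\geq\;0 .
\]
\textup{(b)} Let $N\geq2$ and let $f(X)$ have finite variance. If $s_k\neq s_l$ for some $k,l$, then some stratified estimator satisfies $\MSE(\est)<\MSE(\estiid)$.
\end{restatable}

\begin{remark}
The two standing assumptions in (b) are tacit in the original statement, which is false without them. If $N=1$, no estimator is stratified. If $f(X)$ has infinite variance, then (a) shows that every stratified estimator has infinite MSE, since $\Delta$ is finite. The condition on the means is necessary too, since equal means give $\Delta=0$. Part (b) thus covers every case in which strict improvement is possible.
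\end{remark}

\subsection{Comparison with earlier arguments}

Like the original proof, ours starts from the expansion of the MSE and Equation~\eqref{eq:factor}. \citet{Rowland} then treat each covariance as a quadratic form in the matrix $(p^{ij}_{kl}-p_kp_l)_{k,l}$. Their argument needs this matrix to be symmetric and diagonally dominant with non-positive diagonal. It then invokes the theorem that such matrices are negative semi-definite, which is usually proved from Gershgorin's theorem and the spectral theorem. Semi-definiteness says nothing about strictness. For that, they select two strata according to $f$ and perturb four entries of the matrix, and the resulting covariance must be checked separately.

In our proof, expanding $(s_k-s_l)^2$ replaces the whole matrix argument, and exchangeability is never used in (a). Part (b) needs no further covariance calculation, because the formula for $\Delta$ shows that it suffices to make every excess positive. The estimator that does so is independent of $f$, and so improves on i.i.d.\ sampling for all the integrands in (b) at once.

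The ingredients are classical. The formula for $\Delta$ is an analogue of the variance formula of \citet{Sen} and \citet{YatesGrundy}, and its algebra is that of the quadratic form of a graph Laplacian (see e.g.\ \citealp{Luxburg}). The closest precedent for (a) that we know is the criterion of \citet{Raj}, in which a lower bound on pairwise inclusion probabilities ensures that sampling a finite population without replacement beats sampling with replacement. The construction in (b) is modelled on two draws without replacement from an urn.

\section{ORTHOGONAL COUPLINGS IN THE PLANE}\label{sec:ort}

Having stated the general theorem, we turn to the application that motivated it. Nothing in this section is needed for Theorem~\ref{thm:main}. Let $\eta=\frac12(\delta_{\bx_1}+\delta_{\bx_2})$ and $\mu=\frac12(\delta_{\by_1}+\delta_{\by_2})$ be distributions on $\mathbb{R}^2$, and let $r\geq1$.

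\begin{definition}[Sliced and projected integrands]
For $\bv\in S^1$, let $\sigma_\bv$ be the permutation that matches the projections $\langle\bv,\bx_m\rangle$ to the projections $\langle\bv,\by_m\rangle$ in increasing order, taken to be the identity in case of a tie. Set
\[
f_{\mathrm{SW}}(\bv)=\frac12\sum_{m=1}^2\bigl|\langle\bv,\bx_m-\by_{\sigma_\bv(m)}\rangle\bigr|^r,\qquad
f_{\mathrm{PW}}(\bv)=\frac12\sum_{m=1}^2\bigl\|\bx_m-\by_{\sigma_\bv(m)}\bigr\|_2^r .
\]
Their means under $\mathrm{Unif}(S^1)$ are the $r$th powers of the \emph{sliced} and \emph{projected Wasserstein distances} between $\eta$ and $\mu$.
\end{definition}

Ties either form a null set or do not affect the costs. For even $N$, the \emph{orthogonal estimator} averages the integrand over the vectors of $N/2$ independent, uniformly random orthonormal bases. We stratify $S^1$ by the value of $\sigma_\bv$. As in \citet{Rowland}, Condition~(i) is here understood as a condition on the values of the integrand, namely Equation~\eqref{eq:factor}.

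\begin{restatable}{proposition}{propOrt}\label{prop:ort}
Let $r\geq1$ and let $N$ be even.
\textup{(a)} For the projected distance, the orthogonal estimator is stratified if both matchings have positive probability, and is exact otherwise. Its MSE is therefore at most the i.i.d.\ MSE.
\textup{(b)} For the sliced distance, the orthogonal estimator has strictly smaller MSE than the i.i.d.\ estimator for some $(\eta,\mu)$, and strictly larger MSE for others.
\end{restatable}

The original proof measures intersections of arcs for (a), and evaluates trigonometric integrals on two numerical datasets, with $r=1$, for (b). In Appendix~\ref{app:ort}, part (a) follows by expanding an inner product in an orthonormal basis, and part (b) from two symmetric examples that work for every $r$. Part (a) is closely related to the variance reduction proved by \citet{Ji} for orthogonal sign projections. For a general account of the behaviour in (b), see \citet{Petrovic}.

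\section{CONCLUSION}

We have shown that the gain from pairwise stratification is a weighted sum of squared differences between stratum means. Both halves of the theorem of \citet{Rowland} follow by inspecting the weights. The formula also identifies the cases of equality: when the variance is finite, a stratified estimator ties with i.i.d.\ sampling exactly when all its excess probability lies on pairs of strata with equal means.

\appendix
\section*{APPENDIX: Stratified Estimation via Squared Differences}

\section{Proof of the theorem in Section~\ref{sec:gap}}\label{app:main}

\thmMain*

\begin{proof}
(a) Fix $i\neq j$. Use Equation~\eqref{eq:factor}, and then $2s_ks_l=s_k^2+s_l^2-(s_k-s_l)^2$ together with the marginals $\sum_l p^{ij}_{kl}=p_k$ and $\sum_k p^{ij}_{kl}=p_l$:
\[
\E[f(X_i)f(X_j)]
=\sum_{k,l}p^{ij}_{kl}\,s_ks_l
=\sum_k p_ks_k^2-\frac12\sum_{k\neq l}p^{ij}_{kl}\,(s_k-s_l)^2 .
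\]
The same holds for i.i.d.\ samples, with $p_kp_l$ in place of $p^{ij}_{kl}$. These finite cross terms are the only part of
\[
\MSE(\est)=\frac1{N^2}\sum_{i,j}\E[f(X_i)f(X_j)]-\theta^2
\]
that differs between the two estimators. Hence $\MSE(\estiid)=\MSE(\est)+\Delta$, and every term of $\Delta$ is non-negative by Condition~(ii).

\medskip
(b) Let $t=\min_k p_k>0$ and define
\[
q_{kl}=(1+t)\,p_kp_l-t\,p_k\mathbf{1}\{k=l\}.
\]
This table is symmetric, has row sums $p_k$, and is non-negative because $t\leq p_k$. Its off-diagonal entries strictly exceed $p_kp_l$, so, as $K\geq2$, its diagonal entries are strictly below $p_k^2$. Draw $(k,l)$ from $q$, and then $(X_1,X_2)$ from $\nu_k\otimes\nu_l$. Let $X_3,\dots,X_N$ be copies of $X$, independent of each other and of $(X_1,X_2)$. Every sample has the law of $X$, the pair $(X_1,X_2)$ satisfies (i)--(iii) with strict inequalities, and every other pair is independent. The estimator is therefore stratified. If $s_k\neq s_l$, the sum defining $\Delta$ contains the term $t\,p_kp_l(s_k-s_l)^2>0$. Both MSEs are finite, so the inequality in (a) is strict.
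\end{proof}

\section{Proof of the proposition in Section~\ref{sec:ort}}\label{app:ort}

\propOrt*

\begin{proof}
Different bases are independent, so it suffices to study one basis $(\bv_1,\bv_2)$.

(a) The pair $(\bv_1,\bv_2)$ is exchangeable with uniform marginals, and Equation~\eqref{eq:factor} holds because $f_{\mathrm{PW}}$ is constant on each stratum. Put $\ba=\bx_1-\bx_2$ and $\bb=\by_1-\by_2$, with the points labelled so that $\langle\ba,\bb\rangle\geq0$. The strata are $B=\{\bv:\langle\bv,\ba\rangle\langle\bv,\bb\rangle<0\}$ and its complement. Since
\[
\langle\bv_1,\ba\rangle\langle\bv_1,\bb\rangle+\langle\bv_2,\ba\rangle\langle\bv_2,\bb\rangle=\langle\ba,\bb\rangle\geq0,
\]
the two directions never both lie in $B$. Writing $\beta=\Prob(\bv_1\in B)$, the table of stratum probabilities thus has diagonal entries $0$ and $1-2\beta$, and off-diagonal entries $\beta$. Relative to independent sampling, each diagonal entry falls by $\beta^2$ and each off-diagonal entry rises by $\beta^2$. If $\beta>0$, the estimator is stratified and Theorem~\ref{thm:main} applies. If $\beta=0$, then $f_{\mathrm{PW}}$ is almost surely constant and the estimator is exact.

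(b) Write $\bv_1=(\cos\phi,\sin\phi)$, so that $\bv_2=\pm(-\sin\phi,\cos\phi)$. Set $U=f_{\mathrm{SW}}(\bv_1)$ and $V=f_{\mathrm{SW}}(\bv_2)$. The orthogonal MSE minus the i.i.d.\ MSE equals $\mathrm{Cov}(U,V)/N$.

First take $\by_m=\bx_m+(1,0)$. Then $U=|\cos\phi|^r$ is non-constant, and $V=|\sin\phi|^r$ is a strictly decreasing function of $U$. With $(U',V')$ an independent copy of $(U,V)$, we get $2\,\mathrm{Cov}(U,V)=\E[(U-U')(V-V')]<0$.

Next take $\bx_1=-\bx_2=(1,0)$ and $\by_1=-\by_2=(0,1)$. Then $U=V=\bigl||\cos\phi|-|\sin\phi|\bigr|^r$, so $\mathrm{Cov}(U,V)=\mathrm{Var}(U)>0$. In this case orthogonality exactly doubles the MSE.
\end{proof}

\section{An example concerning Condition (i) in Section~\ref{sec:def}}\label{app:reading}

We show that conditional independence alone cannot replace Condition~(i). Let $X=(L,S)$ be uniform on $\{1,2\}\times\{-1,1\}$, with strata given by $L$. Take $f(X)=S$ and $N=2$. Give $(L_1,L_2)$ probability $1/6$ on each diagonal cell and $1/3$ on each off-diagonal cell. Given these labels, set $S_1=S_2=1$ if $L_1=L_2$, and otherwise let $S_1,S_2$ be independent signs of mean $-1/2$.

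Then $\E[S_i\mid L_i]=\frac13-\frac23\cdot\frac12=0$, so each $X_i=(L_i,S_i)$ is distributed as $X$. The pair is exchangeable, satisfies (ii) strictly, and is conditionally independent given its two strata. However, $\E[S_1S_2]=\frac13+\frac23\cdot\frac14=\frac12$, so the MSE is $3/4$, against $1/2$ for i.i.d.\ sampling.

\end{document}
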